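\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calo}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rh}{\widehat r}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\ba{\mathbf{a}} \def\bb{\mathbf{b}} \def\bd{\mathbf{d}}
\def\bg{\mathbf{g}} \def\bh{\mathbf{h}} \def\bp{\mathbf{p}}
\def\bq{\mathbf{q}} \def\bv{\mathbf{v}} \def\bw{\mathbf{w}}
\def\bx{\mathbf{x}} \def\bz{\mathbf{z}} \def\zero{\mathbf{0}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

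\title{\textbf{The Twin gradient method without an angle assumption}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Twin gradient method of De Magistris, Hochstenbach, and Toraldo, two
gradient sequences take the steps that bring them closest together. On strictly
convex quadratics the error is known to be $\calo(r^{k/2})$, with
$r=(\kappa-1)/(\kappa+1)$, under an assumption on the angles between the search
directions generated during the run. We remove this assumption, for all smooth
strongly convex functions, by only shortening some of the Twin steps. A damping
rule based on measured curvature gives the error $\calo(r^{k/2})$ from every pair
of starting points. If the Lipschitz constant is known, the error improves to
$\calo((1-1/\kappa)^k)$, and no damping has a better rate uniformly in the
dimension. Without damping, the method converges if and only if its stepsizes
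tend to zero, and it can diverge for every $\kappa>2$. We also answer an open
question of these authors: in general, no damping can both keep the directions
separated and make the method converge.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the Twin gradient method for the problem
\begin{equation}\label{eq:general}
\min_{\bx\in\R^n} f(\bx),
\end{equation}
where $f$ is $\mu$-strongly convex, $\nabla f$ is $L$-Lipschitz continuous, and
$0<\mu<L$. We write $\bx^*$ for the minimizer and set
\[
\kappa=\frac L\mu,\qquad r=\frac{\kappa-1}{\kappa+1},\qquad
\rh=1-\frac1\kappa=\frac{2r}{1+r},\qquad\text{so that}\qquad r<\rh<\sqrt r .
\]
Our lower bounds concern the special case
\begin{equation}\label{eq:quadratic}
f(\bx)=\tfrac12\,\bx^\top\! A\bx-\bb^\top\bx,
\end{equation}
where the symmetric matrix $A$ has eigenvalues
$\mu=\lambda_1\le\dots\le\lambda_n=L$.

The behavior of a gradient method is decided by its stepsizes. The classical
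choices minimize the function or the gradient norm along the search line (see,
e.g., \cite{DaiYuan}), while Barzilai and Borwein \cite{BB} use the curvature
observed in the previous step. For the latter method on quadratics, R-linear
convergence is proved in \cite{DaiLiao}, and the sharp worst-case asymptotic
rate has recently been determined in \cite{YangYuan}.

A different principle, the mutual step, was introduced for Kaczmarz iterations
by Van Lith, Hansen, and Hochstenbach \cite{VanLith}. De Magistris,
Hochstenbach, and Toraldo \cite{Twin} turned it into the Twin gradient method.
Two points $\bx_k$ and $\bz_k$ move along their own negative gradients, by the
nonnegative amounts that make their distance smallest. Let $\gamma_k$ be the
cosine of the angle between the two gradients, and let
$R_k=\|\bx_k-\bz_k\|/(1-|\gamma_k|)$. The main convergence result
\cite[Prop.~3.8]{Twin} states that, for problem \eqref{eq:quadratic},
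\begin{equation}\label{eq:known}
\sup_k R_k<\infty\quad\Longrightarrow\quad
\|\bx_k-\bx^*\|,\ \|\bz_k-\bx^*\|=\calo(r^{k/2}).
\end{equation}
The hypothesis concerns the run rather than the problem. It is also needed in
\cite[Prop.~3.17]{Twin}, where the steps are damped, that is, shortened. The
clipping rule of \cite[Prop.~3.19]{Twin} confines the steplengths to below
$1/(4L)$ and leaves one failure mode open. Global convergence is obtained in
\cite{Twin} by switching to a method of Barzilai--Borwein type. Whether a
damping can keep $|\gamma_k|$ away from $1$ without giving up the long Twin
steps is posed as an open question in \cite[Rem.~3.6]{Twin}. We know of no
later work on the method.

We improve \eqref{eq:known} as follows.
\begin{itemize}
\item \emph{No assumption on the run.} For every problem \eqref{eq:general} and
all starting points, a damping rule that needs neither $\mu$ nor $L$ gives the
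error $\calo(r^{k/2})$ (Theorem~\ref{thm:main}(i)). The rule is inactive as long
as $R_k$ stays below a prescribed bound, so \eqref{eq:known} is a special case.
As in \cite[Sec.~3.3]{Twin}, each process has its own damping factor. A common
factor suffices for $\{\bx_k\}$ (Proposition~\ref{prop:single}).
\item \emph{The optimal rate.} If $L$ is known, the error can be reduced to
$\calo(\rh^{\,k})$ (Theorem~\ref{thm:main}(ii)). No damping has a better rate
uniformly in $n$ (Corollary~\ref{cor:optimal}).
\item \emph{The undamped method.} For problem \eqref{eq:general}, the hypothesis
of \eqref{eq:known} can be replaced by a strictly weaker one, which is also
necessary (Theorem~\ref{thm:undamped}). It cannot simply be dropped
(Example~\ref{ex:family}).
\item \emph{The open question.} The answer is negative, even if short steps are
accepted (Propositions~\ref{prop:lower} and~\ref{prop:open}).
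\end{itemize}

The difficulty is that damping cannot lengthen a step, and a Twin step may be
very short, or zero, far from the solution. We show that this happens only when
the difference $\bx_k-\bz_k$ has a sizable component along the gradients. This
difference is orthogonal to one of the previous gradients. A short step must
therefore be preceded by a turn of the gradient, and our damping rule makes
every turn reduce the gradient norm. This reduction pays for the short step.

Section~\ref{sec:method} recalls the Twin step and describes the damping rule.
Section~\ref{sec:conv} contains the convergence results, and
Section~\ref{sec:limits} the lower bounds. We conclude in
Section~\ref{sec:concl}.

\section{The Twin method}
\label{sec:method}

Let $c=(L+\mu)/2$, so that $\mu=c(1-r)$ and $L=c(1+r)$. After completing a
square, \cite[Thm.~2.1.12]{Nesterov} states that
\begin{equation}\label{eq:ball}
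\|\nabla f(\bx)-\nabla f(\bz)-c\,(\bx-\bz)\|\le rc\,\|\bx-\bz\|
\qquad\text{for all }\bx,\bz.
\end{equation}
By the triangle inequality,
\begin{equation}\label{eq:contract}
\|\bx-\bz-s\,(\nabla f(\bx)-\nabla f(\bz))\|\le(1-\mu s)\,\|\bx-\bz\|
\qquad\text{for }0\le s\le 1/c.
\end{equation}
We also use the implication
\begin{equation}\label{eq:incl}
\|\bv-a\bw\|\le b\,\|\bw\|\ \text{ and }\ 0\le b\le a
\quad\Longrightarrow\quad \|\bv\|^2\le(a+b)\,\bv^\top\bw,
\end{equation}
which follows by squaring $\|\bv-\frac{a+b}2\bw\|\le\frac{a+b}2\|\bw\|$.

\subsection{The Twin step}

Write $\bg_k=\nabla f(\bx_k)$ and $\bh_k=\nabla f(\bz_k)$. The method stops with
the exact solution if one of them vanishes, so we take both to be nonzero.
Following \cite{Twin}, let
\[
\bp_k=-\frac{\bg_k}{\|\bg_k\|},\quad \bq_k=-\frac{\bh_k}{\|\bh_k\|},\quad
\bd_k=\bx_k-\bz_k,\quad \gamma_k=\bp_k^\top\bq_k,\quad
R_k=\frac{\|\bd_k\|}{1-|\gamma_k|}.
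\]
We set $R_k=\infty$ if $|\gamma_k|=1$; thus $R_k>0$ always. The \emph{Twin step}
is
\begin{equation}\label{eq:twin}
(s_k,t_k)\in\argmin_{s,\,t\,\ge\,0}\ \|\bd_k-s\,\bg_k+t\,\bh_k\|,
\qquad \bd_k^+=\bd_k-s_k\bg_k+t_k\bh_k .
\end{equation}
The stepsizes along the unit directions are $\alpha_k=s_k\|\bg_k\|$ and
$\beta_k=t_k\|\bh_k\|$. The minimizer is unique if $|\gamma_k|<1$, and if
$\gamma_k=-1$ we take any minimizer. If $\gamma_k=1$, the minimizers form the
half-line $\alpha_k-\beta_k=-\bp_k^\top\bd_k$, and we take one with
$s_k\ge1/L$. This does not require knowing $L$: by \eqref{eq:ball} and
\eqref{eq:incl}, the quotient
$(\bx-\bz)^\top(\nabla f(\bx)-\nabla f(\bz))/\|\nabla f(\bx)-\nabla f(\bz)\|^2$
is at least $1/L$ for any $\bx\ne\bz$.

A \emph{damping} is any way of choosing
\begin{equation}\label{eq:update}
\bx_{k+1}=\bx_k-\sigma_k\bg_k,\qquad \bz_{k+1}=\bz_k-\tau_k\bh_k,\qquad
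0\le\sigma_k\le s_k,\quad 0\le\tau_k\le t_k .
\end{equation}
Iteration $k$ is \emph{full} if $(\sigma_k,\tau_k)=(s_k,t_k)$, and the method is
\emph{undamped} if all iterations are full. We speak of a \emph{common factor}
if $(\sigma_k,\tau_k)=\eta_k(s_k,t_k)$ with $\eta_k\in(0,1]$.

The next lemma collects variants of facts from \cite[Secs.~2 and~3]{Twin}.

\begin{lemma}\label{lem:basic}
Let $\Gamma_k=(1-\max\{\gamma_k,0\}^2)^{1/2}$. Then:
\begin{enumerate}
\item[(a)] $\|\bd_k^+\|\le r\,\|\bd_k\|$;
\item[(b)] $\bg_k^\top\bd_k^+\le0\le\bh_k^\top\bd_k^+$, with at least one
equality, and $\bd_k^+\perp\bd_k-\bd_k^+$;
\item[(c)] $|\alpha_k-\beta_k|\le\|\bd_k\|$, \
$\Gamma_k\,\alpha_k\le\|\bd_k\|$, \ and \ $\Gamma_k\,\|\bg_k\|\le L\,\|\bd_k\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), compare with $s=t=1/c$ and use \eqref{eq:contract}. The optimality
conditions of \eqref{eq:twin} consist of the two inequalities in (b) and of
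$s_k\,\bg_k^\top\bd_k^+=t_k\,\bh_k^\top\bd_k^+=0$. This gives the orthogonality,
and also one equality unless $s_k=t_k=0$. In that case $\bd_k^+=\bd_k$, which is
zero by (a). The orthogonality yields
$\|\alpha_k\bp_k-\beta_k\bq_k\|\le\|\bd_k\|$, and moreover
$\|\bg_k-\bh_k\|\le L\|\bd_k\|$. Now (c) follows from
$\|a\bp_k-b\bq_k\|\ge\max\{|a-b|,\Gamma_k a\}$ for $a,b\ge0$.
\end{proof}

Since $\Gamma_k^2\ge1-|\gamma_k|$, we have
\begin{equation}\label{eq:Rk}
\|\bd_k\|/\Gamma_k\le(R_k\,\|\bd_k\|)^{1/2}\qquad\text{if }R_k<\infty.
\end{equation}
For reference, these are the two hypotheses of \cite{Twin}.

\begin{assumption}\label{ass:gamma}
$\sup_k|\gamma_k|<1$.
\end{assumption}
\begin{assumption}\label{ass:R}
$\sup_k R_k<\infty$.
\end{assumption}

\begin{example}\label{ex:family}
Let $A=\diag(\lambda,1-\delta,1+\delta)$ and $\bb=\zero$, with $0<\delta<1$,
$\lambda>0$, and $|1-\lambda|>\sqrt\delta$. For $u\ne0$ put
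\[
\ba_k=\big(\delta^k\sqrt{1+\delta},\ (-\delta)^k\sqrt{1-\delta}\,\big),\qquad
\bx_k=((1-\lambda)^ku,\ \ba_k),\qquad \bz_k=((1-\lambda)^ku,\ -\ba_k).
\]
Then $\bx_{k+1}=\bx_k-\bg_k$ and $\bz_{k+1}=\bz_k-\bh_k$. The gradients $\bg_k$
and $\bh_k$ are independent, and both are orthogonal to $\bd_{k+1}$. Hence this
is the undamped method, with $s_k=t_k=1$. Here $\|\bd_k\|=\Theta(\delta^k)$ and
$1-\gamma_k=\Theta(\delta^{2k}(1-\lambda)^{-2k})$, so $R_k\to\infty$. If
$\lambda<2$, the method converges although Assumption~\ref{ass:R} fails. If
$\lambda>2$, it diverges. The latter can be arranged for every $\kappa>2$, and
$u$ can be chosen so that $\gamma_0=0$.
\end{example}

\subsection{A damping rule}

Fix $\bar\gamma\in[0,1)$, $M\ge0$, and $\upsilon\in(0,1]$. We call iteration $k$
\emph{critical} if
\begin{equation}\label{eq:critical}
\gamma_k>\bar\gamma\qquad\text{and}\qquad\max_{j\le k}R_j>M .
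\end{equation}
Only critical iterations are damped. For them we require
\begin{equation}\label{eq:test}
\min\{s_k,\upsilon/L\}\le\sigma_k\le s_k
\qquad\text{and}\qquad
\|\bg_{k+1}\|^2\le\bg_k^\top\bg_{k+1}.
\end{equation}
The second process then moves to the point of its search ray that is closest to
$\bx_{k+1}$; see Algorithm~\ref{alg:damped}.

\begin{algorithm}[htb]
\caption{Twin method with measured damping}\label{alg:damped}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bx_0,\bz_0\in\R^n$; $\bar\gamma\in[0,1)$; $M\ge0$;
$\upsilon\in(0,1]$
\For{$k=0,1,\dots$}
\State Compute the Twin step $(s_k,t_k)$ from \eqref{eq:twin}
\State If \eqref{eq:critical} holds, choose $\sigma_k$ satisfying
\eqref{eq:test}; otherwise set $\sigma_k=s_k$
\State $\bx_{k+1}=\bx_k-\sigma_k\bg_k$
\State $\tau_k=\max\{0,\ \bh_k^\top(\bz_k-\bx_{k+1})\}\,/\,\|\bh_k\|^2$; \quad
$\bz_{k+1}=\bz_k-\tau_k\bh_k$
\EndFor
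\end{algorithmic}
\end{algorithm}

This is a damping in the sense of \eqref{eq:update}. Indeed, $\sigma_k=s_k$
gives $\tau_k=t_k$, and at a critical iteration $\tau_k$ is a nondecreasing
function of $\sigma_k$ because $\bh_k^\top\bg_k>0$.

\begin{lemma}\label{lem:step}
Let $\bg=\nabla f(\bx)$, $\sigma\ge0$, and $\bg'=\nabla f(\bx-\sigma\bg)$.
\begin{enumerate}
\item[(a)] If $\sigma\le1/L$, then
$\|\bg'\|^2\le(1-\mu\sigma)\,\bg^\top\bg'\le\bg^\top\bg'$.
\item[(b)] If $\|\bg'\|^2\le\bg^\top\bg'$, then
$\|\bg'\|\le\max\{1-\mu\sigma,\sqrt r\}\,\|\bg\|$.
\item[(c)] If $\sigma>0$ and $\|\bg'\|^2=\bg^\top\bg'$, then
$\|\bg'\|\le r\,\|\bg\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:ball}, $\|\bg'-(1-c\sigma)\bg\|\le rc\sigma\|\bg\|$. Together with
\eqref{eq:incl} this gives (a), and with the triangle inequality it gives (b)
for $\sigma\le1/c$. For $\sigma>1/c$, strong convexity yields
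$\bg^\top\bg'\le(1-\mu\sigma)\|\bg\|^2\le r\|\bg\|^2$, which completes (b). In
(c) we have $\bg'\perp\bg-\bg'$, so $\bg'$ has the smallest norm among the
vectors $\bg-a(\bg-\bg')$, $a\in\R$. For $a=1/(c\sigma)$ this norm is at most
$r\|\bg\|$.
\end{proof}

By (a), condition \eqref{eq:test} can be met without knowing $L$ or $\mu$. The
largest $\sigma_k\in[0,s_k]$ with $\|\bg_{k+1}\|^2\le\bg_k^\top\bg_{k+1}$
satisfies it with $\upsilon=1$. For problem \eqref{eq:quadratic} this is
\[
\sigma_k=\min\{s_k,\ \bg_k^\top A\bg_k/\|A\bg_k\|^2\},
\]
so the Twin step is capped by the classical minimal gradient step
\cite{DaiYuan}, which may be as long as $1/\mu$. For $\upsilon<1$ one can
instead take the first of $s_k,\upsilon s_k,\upsilon^2s_k,\dots$ that passes the
same test.

\section{Convergence analysis}
\label{sec:conv}

\subsection{A lower bound for the Twin step}

The following bound does not deteriorate as $\gamma_k\to1$. This is what allows
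us to do without Assumptions~\ref{ass:gamma} and~\ref{ass:R}.

\begin{lemma}\label{lem:key}
Suppose that $0\le\gamma_k<1$, so that $\bd_k\ne\zero$. Let $S_k$ be the sine of
the angle between $\bd_k$ and $\bh_k$, and let $\xi_k=1-\mu s_k$. Then
\begin{equation}\label{eq:key}
s_k\ge\frac{S_k}{c\,(S_k+r)}\qquad\text{if }S_k>r.
\end{equation}
Moreover, $\xi_kS_k\le\rh$ in all cases, and $\xi_kS_k\le r$ if
$\xi_k\ge\sqrt r$.
\end{lemma}

\begin{proof}
We omit the index $k$. If $S\le r$, the claims follow from $\xi\le1$. Let $S>r$,
and let $P$ be the orthogonal projector onto $\bh^\perp$. Then
$P\bg=\bg-a\bh\ne\zero$ with $a\ge0$. Lemma~\ref{lem:basic}(b) gives
\[
0\ge(P\bg)^\top\bd^+=(P\bg)^\top P\bd-s\,\|P\bg\|^2 .
\]
Projecting \eqref{eq:ball}, we obtain
$\|P\bg-cP\bd\|\le rc\,\|\bd\|=(rc/S)\,\|P\bd\|$. By \eqref{eq:incl},
\[
\|P\bg\|^2\le c\,(1+r/S)\,(P\bg)^\top P\bd\le c\,(1+r/S)\,s\,\|P\bg\|^2,
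\]
which is \eqref{eq:key}. Since $\mu=c(1-r)$, it follows that
\[
\xi\le F(S),\qquad\text{where}\quad F(S)=\frac{r\,(1+S)}{S+r}.
\]
The function $SF(S)$ is increasing, so $\xi S\le F(1)=\rh$. The function $F$ is
strictly decreasing and $F(\sqrt r)=\sqrt r$. Hence $\xi\ge\sqrt r$ forces
$S\le\sqrt r$, and then $\xi S\le\sqrt r\,F(\sqrt r)=r$.
\end{proof}

\subsection{The undamped method}

A first consequence is that the undamped method cannot stall away from the
solution.

\begin{theorem}\label{thm:undamped}
For problem \eqref{eq:general}, the undamped Twin method satisfies
$\|\bd_k\|\le r^k\|\bd_0\|$ and
\begin{equation}\label{eq:gauge}
\|\bg_k\|\le L\,\max\big\{2\alpha_k,\
\sqrt\kappa\,(\alpha_{k-1}+2\|\bd_{k-1}\|)\big\},\qquad k\ge1 .
\end{equation}
Both processes converge to $\bx^*$ if and only if $\alpha_k\to0$. For
$\varrho\in[r,1)$, both errors are $\calo(\varrho^k)$ if and only if
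$\alpha_k=\calo(\varrho^k)$.
\end{theorem}

\begin{proof}
The bound on $\bd_k$ is Lemma~\ref{lem:basic}(a). If $\gamma_k<0$, then
$\|\bg_k\|\le L\|\bd_k\|$ by Lemma~\ref{lem:basic}(c). If $\gamma_k=1$, or if
$0\le\gamma_k<1$ and $S_k>r$, then $s_k\ge1/(2L)$, that is,
$\|\bg_k\|\le2L\alpha_k$. In the remaining case $S_k\le r$. By
Lemma~\ref{lem:basic}(b), $\bd_k$ is orthogonal to some
$\bw\in\{\bg_{k-1},\bh_{k-1}\}$, and so
\[
\sqrt{1-r^2}\,\|\bh_k\|\le\frac{|(\bh_k-\bw)^\top\bd_k|}{\|\bd_k\|}
\le L\max\{\|\bz_k-\bx_{k-1}\|,\ \beta_{k-1}\}
\le L\,(\alpha_{k-1}+\|\bd_{k-1}\|).
\]
Since $1-r^2\ge1/\kappa$ and $\|\bg_k\|\le\|\bh_k\|+L\|\bd_k\|$, we get
\eqref{eq:gauge}. The two equivalences follow from \eqref{eq:gauge},
$\mu\|\bx_k-\bx^*\|\le\|\bg_k\|$, and $\alpha_k=\|\bx_{k+1}-\bx_k\|$.
\end{proof}

If $R_k=\calo(\|\bd_k\|^p)$ with $0\le p\le1$, then
$\alpha_k=\calo(r^{(1+p)k/2})$ by Lemma~\ref{lem:basic}(c) and \eqref{eq:Rk}.
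Thus the R-linear rates of \cite[Prop.~3.8]{Twin} hold for all problems
\eqref{eq:general}. Example~\ref{ex:family} shows that $\alpha_k\to0$ is
strictly weaker than Assumption~\ref{ass:R}.

\subsection{The damped method}

We now state the main result. In this section, $C$ denotes constants that depend
only on $\mu$, $L$, $\bar\gamma$, $M$, $\upsilon$, and upper bounds for
$\|\bg_0\|$ and $\|\bd_0\|$. In particular, they do not depend on $n$.

\begin{theorem}\label{thm:main}
Apply Algorithm~\ref{alg:damped} to problem \eqref{eq:general}, with arbitrary
$\bx_0$ and $\bz_0$. Then
\[
\|\bx_k-\bx^*\|,\ \|\bz_k-\bx^*\|\le C\varrho^k\qquad\text{for all }k,
\]
with $\varrho$ as follows.
\begin{enumerate}
\item[(i)] In general, $\varrho=\max\{\sqrt r,\ 1-\upsilon/\kappa\}$. In
particular, $\varrho=\sqrt r$ if $\upsilon=1$.
\item[(ii)] If $M=0$, $\upsilon=1$, and every critical iteration satisfies
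\[
\sigma_k\le1/L\qquad\text{or}\qquad
\|\bg_{k+1}\|^2\le\rh\;\bg_k^\top\bg_{k+1},
\]
then $\varrho=\rh=1-1/\kappa$. This covers the choice
$\sigma_k=\min\{s_k,1/L\}$ at the critical iterations.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\chi=\varrho$ in case (i) and $\chi=1$ in case (ii). In both cases
$\varrho\ge1-\upsilon/\kappa$ and $\varrho>r$.

\emph{Step 1: the distance.} We claim that
\begin{equation}\label{eq:dist}
\|\bd_{k+1}\|\le\varrho\,\|\bd_k\|\ \text{ for all }k,\qquad
\|\bd_{k+1}\|\le r\,\|\bd_k\|\ \text{ if iteration $k$ is full}.
\end{equation}
For a full iteration this is Lemma~\ref{lem:basic}(a). Otherwise
$\upsilon/L\le\sigma_k<s_k$. The function
$\phi(\sigma)=\min_{\tau\ge0}\|\bd_k-\sigma\bg_k+\tau\bh_k\|$ is convex and is
minimized over $[0,\infty)$ at $s_k$, so it is nonincreasing on $[0,s_k]$. By
\eqref{eq:contract},
$\|\bd_{k+1}\|=\phi(\sigma_k)\le\phi(\upsilon/L)\le(1-\upsilon/\kappa)\|\bd_k\|$.

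\emph{Step 2: a potential.} Define
\[
W_k=\max\{\varrho,\ 1-\mu\sigma_k\}\,\|\bg_k\|,\qquad
\omega_k=\bp_{k-1}^\top\bp_k ,
\]
so that $\varrho\|\bg_k\|\le W_k\le\|\bg_k\|$. If iteration $k-1$ is critical,
then
\begin{equation}\label{eq:turn}
\|\bg_k\|\le W_{k-1}\qquad\text{and}\qquad
\chi\,\|\bg_k\|\le\omega_k\,W_{k-1}.
\end{equation}
In case (i), the first bound is Lemma~\ref{lem:step}(b), and the second holds
because \eqref{eq:test} gives $\|\bg_k\|\le\omega_k\|\bg_{k-1}\|$. In case (ii),
Lemma~\ref{lem:step}(a) or the alternative hypothesis gives
$\|\bg_k\|\le\omega_kW_{k-1}$, which implies both bounds.

\emph{Step 3: indices at which the distance controls the gradient.} Let $k\ge1$.
We show that $W_k\le C\varrho^k$ in each of the following situations.
\begin{enumerate}
\item[(a)] \emph{Iteration $k-1$ is not critical.} By Lemma~\ref{lem:basic}(c),
\[
\|\bg_k\|\le\|\bg_{k-1}\|+L\alpha_{k-1}\le2L\,\|\bd_{k-1}\|/\Gamma_{k-1}.
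\]
If $\gamma_{k-1}\le\bar\gamma$, the claim follows from \eqref{eq:dist}.
Otherwise $R_j\le M$ for all $j<k$, which is possible only in case (i). Then all
earlier iterations are full, and \eqref{eq:Rk} gives
$\|\bg_k\|\le2L(Mr^{k-1}\|\bd_0\|)^{1/2}\le C\varrho^k$.
\item[(b)] \emph{Iteration $k-1$ is not full and $\tau_{k-1}=0$.} Line~6 of the
algorithm gives $\sigma_{k-1}\gamma_{k-1}\|\bg_{k-1}\|\le\|\bd_{k-1}\|$, where
$\sigma_{k-1}\ge\upsilon/L$ and $\gamma_{k-1}>0$. Since
$\gamma_{k-1}+\Gamma_{k-1}\ge1$, Lemma~\ref{lem:basic}(c) and \eqref{eq:turn}
yield $\|\bg_k\|\le\|\bg_{k-1}\|\le2L\|\bd_{k-1}\|/\upsilon$.
\item[(c)] \emph{$\gamma_k<0$.} Then $\|\bg_k\|\le L\|\bd_k\|$.
\end{enumerate}

\emph{Step 4: all other indices.} Suppose that none of (a)--(c) holds. Then
\eqref{eq:turn} is valid and $\gamma_k\ge0$. Moreover, $\bd_k$ is orthogonal to
some $\bw\in\{\bp_{k-1},\bq_{k-1}\}$. This follows from
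Lemma~\ref{lem:basic}(b) if iteration $k-1$ is full, and from $\tau_{k-1}>0$
otherwise. We claim that
\begin{equation}\label{eq:rec}
W_k>\varrho W_{k-1}\quad\Longrightarrow\quad
\text{iteration $k$ is full and }\
W_k\le\varrho W_{k-1}+\frac{4L}{\varrho^2}\,\|\bd_{k-1}\|.
\end{equation}
Let $W_k>\varrho W_{k-1}$. Since $\|\bg_k\|\le W_{k-1}$, we must have
$1-\mu\sigma_k>\varrho$, and hence $\sigma_k<\upsilon/L$. So iteration $k$ is
full and $s_k<1/L$, which excludes $\gamma_k=1$. Lemma~\ref{lem:key} applies
with $\xi_k>\varrho$, and in both cases (i) and (ii) it gives
$\xi_kS_k\le\varrho\chi$.

We next compare $S_k$ with $\omega_k$. As $\bw\perp\bd_k$, we have
$\bw^\top\bq_k\le S_k$. The inequality
$\|\ba/\|\ba\|-\bb/\|\bb\|\|\le2\|\ba-\bb\|/\|\ba\|$ for nonzero vectors
\cite{Maligranda} shows that $\|\bp_j-\bq_j\|\le2L\|\bd_j\|/\|\bg_j\|$. Using
$\|\bg_k\|\le\|\bg_{k-1}\|$ and $\|\bd_k\|\le\|\bd_{k-1}\|$, we obtain
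\begin{equation}\label{eq:omega}
\omega_k\le S_k+\|\bp_{k-1}-\bq_{k-1}\|+\|\bp_k-\bq_k\|\le S_k+\eps_k,
\qquad \eps_k=\frac{4L\,\|\bd_{k-1}\|}{\|\bg_k\|}.
\end{equation}
By \eqref{eq:turn},
\[
\chi W_k=\chi\,\xi_k\|\bg_k\|\le\xi_k\,\omega_k\,W_{k-1}
\le(\varrho\chi+\eps_k)\,W_{k-1}.
\]
Now $\chi\ge\varrho$ and $W_{k-1}<W_k/\varrho\le\|\bg_k\|/\varrho$, and
\eqref{eq:rec} follows.

\emph{Step 5: summation.} Let $w_k=W_k/\varrho^k$. Let
$e_k=\|\bd_{k-1}\|/\varrho^{k-1}$ if iteration $k$ is full, and $e_k=0$
otherwise. Steps 3 and 4 give
\[
w_k\le\max\{C,\ w_{k-1}+4L\varrho^{-3}e_k\},\qquad k\ge1.
\]
If $k$ is the $j$th full iteration, then at least $j-2$ of the iterations
$0,\dots,k-2$ are full. So $e_k\le(r/\varrho)^{j-2}\|\bd_0\|$ by
\eqref{eq:dist}, and $\sum_ke_k\le C$. Hence $w_k\le C$ for all $k$. Finally,
$\mu\|\bx_k-\bx^*\|\le\|\bg_k\|\le W_k/\varrho$, and the bound for $\bz_k$
follows from \eqref{eq:dist}.
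\end{proof}

If an undamped run satisfies $R_k\le M$ for all $k$, then
Algorithm~\ref{alg:damped} reproduces it. Theorem~\ref{thm:main}(i) with
$\upsilon=1$ therefore contains \eqref{eq:known}.

\subsection{A common damping factor}

The basic scheme \cite[Alg.~1]{Twin} uses a common factor and returns the better
of its two points. The same argument applies to it.

\begin{proposition}\label{prop:single}
Consider problem \eqref{eq:general}, arbitrary $\bx_0,\bz_0$, and $M\ge0$. Let
$k_0\le\infty$ be the first index with $R_{k_0}>M$, and take $\eta_k=1$ for
$k<k_0$. For $k\ge k_0$, let $\eta_k$ be the largest common factor in $(0,1]$
with $\|\bg_{k+1}\|^2\le\bg_k^\top\bg_{k+1}$. Then
\[
\|\bx_k-\bx^*\|\le Cr^{k/2}\qquad\text{and}\qquad
\min\{f(\bx_k),f(\bz_k)\}-f(\bx^*)\le Cr^k .
\]
\end{proposition}

\begin{proof}
For $k\le k_0$ we have $\|\bd_k\|\le r^k\|\bd_0\|$, and $\|\bg_k\|\le Cr^{k/2}$
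as in Step~3(a). For $k\ge k_0$, condition \eqref{eq:test} holds with
$\upsilon=1$, and neither $\|\bg_k\|$ nor $\|\bd_k\|$ increases. If $\eta_k=1$,
then $\|\bd_{k+1}\|\le r\|\bd_k\|$. If $\eta_k<1$, the test holds with equality
by continuity, so $\|\bg_{k+1}\|\le r\|\bg_k\|$ by Lemma~\ref{lem:step}(c).
Therefore $\pi_k=r^{-k}\|\bg_k\|\,\|\bd_k\|$ is nonincreasing for $k\ge k_0$,
and $\pi_k\le C$.

Define $W_k$ as above with $\varrho=\chi=\sqrt r$, and let $K=8L/(1-\varrho)$.
Consider $k>k_0$ with $W_k>\varrho W_{k-1}$. Then $\eta_{k-1}=1$, since otherwise
$W_k\le r\|\bg_{k-1}\|\le\varrho W_{k-1}$. If $\|\bg_k\|\le K\|\bd_{k-1}\|$, then
$W_k^2\le Kr^{k-1}\pi_{k-1}\le Cr^k$. If not, then $\gamma_k\ge0$ by
Lemma~\ref{lem:basic}(c), and Step~4 applies without change. Multiplying its
bound for $W_k-\varrho W_{k-1}$ by $W_k+\varrho W_{k-1}\le2\|\bg_{k-1}\|$ gives
\[
r^{-k}W_k^2\le r^{-(k-1)}W_{k-1}^2+8Lr^{-2}\,\pi_{k-1}.
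\]
At such an index $S_k\le r/\xi_k<\varrho$ and $\eps_k\le(1-\varrho)/2$. Hence
\eqref{eq:test} and \eqref{eq:omega} give
$\|\bg_k\|\le\frac{1+\varrho}2\|\bg_{k-1}\|$, and so
$\pi_k\le\frac{1+\varrho}2\pi_{k-1}$. The sum of $\pi_{k-1}$ over these indices
is thus at most $C$, and $W_k^2\le Cr^k$ for all $k$. Both claims follow by
strong convexity.
\end{proof}

\section{The limits of damping}
\label{sec:limits}

In this section we consider problem \eqref{eq:quadratic} with
$A=\diag(\lambda_1,\dots,\lambda_n)$ and $\bx^*=\zero$. It is well known that
short gradient steps align the error with the eigenvector of the smallest
eigenvalue; see \cite{Begout} for a recent general treatment. We show that the
Twin steps themselves can remain short, whatever damping is applied.

\begin{proposition}\label{prop:lower}
Let $\lambda_1<\lambda_2$, $\bx_0=(1,\ba_0)$, and $\bz_0=(1,\zero)$, with
$\zero\ne\ba_0\in\R^{n-1}$. For every damping \eqref{eq:update} the following
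hold.
\begin{enumerate}
\item[(i)] If $\gamma_j<1$ for all $j<k$, then
$\|\bx_k\|,\ \|\bz_k\|\ge(1-\lambda_1/\lambda_2)^k$.
\item[(ii)] If $2\lambda_2>\lambda_n+2\lambda_1$, and Assumption~\ref{ass:gamma}
or Assumption~\ref{ass:R} holds, then $\inf_k\|\bx_k\|>0$ and
$\inf_k\|\bz_k\|>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $B=\diag(\lambda_2,\dots,\lambda_n)$ and $\theta=1-\lambda_1/\lambda_2$. The
iterates have the form $\bx_k=(u_k,\ba_k)$ and $\bz_k=(v_k,\zero)$. Suppose that
$u_k>0$ and $v_k\ge\theta u_k$, as is true for $k=0$. Then $\gamma_k>0$, and
$\gamma_k<1$ is equivalent to $\ba_k\ne\zero$, which we assume. The Twin step
minimizes
\[
\big(u_k(1-s\lambda_1)-v_k(1-t\lambda_1)\big)^2+\|\ba_k-sB\ba_k\|^2 .
\]
The second term is strictly increasing for $s\ge1/\lambda_2$. At
$s=1/\lambda_2$, the first term vanishes for some $t\ge0$, because
$v_k\ge\theta u_k$. Hence $s_k\le1/\lambda_2$. Minimizing over $t$ gives
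\[
v_k(1-t_k\lambda_1)=\min\{v_k,\ u_k(1-s_k\lambda_1)\}\ge\theta u_k .
\]
For any damping we thus have $\theta u_k\le u_{k+1}\le u_k$ and
$v_{k+1}\ge\theta u_k\ge\theta u_{k+1}$. Induction proves (i).

For (ii), either assumption gives $\gamma_k<1$ for all $k$. Let
$\nu=(2\lambda_2-\lambda_n)/\lambda_1>2$. For $0\le\sigma\le1/\lambda_2$ and
$i\ge2$ we have $\lambda_i\ge\nu\lambda_1$ and
$\sigma(\lambda_i+\nu\lambda_1)\le2$. Hence
\[
|1-\sigma\lambda_i|\le1-\nu\sigma\lambda_1\le(1-\sigma\lambda_1)^\nu,
\]
and therefore $\|\ba_k\|\le\|\ba_0\|\,u_k^\nu$. Since
$1-\gamma_k\le1-\gamma_k^2=\|B\ba_k\|^2/\|\bg_k\|^2$ and
$\|\bd_k\|\ge\|\ba_k\|$, we find
\[
1-\gamma_k\le\frac{\kappa^2\|\ba_k\|^2}{u_k^2}
\le\kappa^2\|\ba_0\|^2\,u_k^{2\nu-2},
\qquad
R_k\ge\frac{u_k^2}{\kappa^2\|\ba_k\|}\ge\frac{u_k^{2-\nu}}{\kappa^2\|\ba_0\|}.
\]
Either assumption now keeps $u_k$, and with it $v_k\ge\theta u_k$, away from
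zero.
\end{proof}

Part (ii) answers the question of \cite[Rem.~3.6]{Twin} in the negative. It
applies already to $A=\diag(1,5)$, with any prescribed $\gamma_0\in(0,1)$, and
the damping may use complete knowledge of $f$. Part (i) shows that
Theorem~\ref{thm:main}(ii) is optimal.

\begin{corollary}\label{cor:optimal}
Let $0<\mu<L$, $0<\varrho<1-1/\kappa$, and $C>0$. There are a problem
\eqref{eq:quadratic}, starting points of norm at most $\sqrt2$, and an index $k$
such that every damping gives $\|\bx_k-\bx^*\|,\ \|\bz_k-\bx^*\|>C\varrho^k$.
\end{corollary}

\begin{proof}
Choose $\lambda_2<L$ with $1-\mu/\lambda_2>\varrho$, and then $n\ge3$ with
$(1-\mu/\lambda_2)^{n-1}>C\varrho^{n-1}$. Take distinct eigenvalues
$\lambda_2<\dots<\lambda_n=L$ and a unit vector $\ba_0$ with no zero entry. Each
step annihilates at most one entry of $\ba_j$, so $\gamma_j<1$ for $j\le n-2$.
Apply Proposition~\ref{prop:lower}(i) with $k=n-1$.
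\end{proof}

The starting points above are special. For a common factor, both divergence and
loss of separation occur on open sets.

\begin{proposition}\label{prop:open}
In each of the following cases there is a nonempty open set of pairs
$(\bx_0,\bz_0)$ with the stated property.
\begin{enumerate}
\item[(i)] Let $\eta_*\in(0,1]$ and $\eta_*\lambda_n>2\lambda_{n-1}$. For all
common factors $\eta_k\in[\eta_*,1]$, the last coordinates of $\bx_k$ and $\bz_k$
grow geometrically in modulus as long as $\bd_k\ne\zero$. If $\eta_k<1$ for all
$k$, then $\bd_k$ never vanishes.
\item[(ii)] Let $2\lambda_2>\lambda_1+\lambda_n$. There are no common factors
$\eta_k\in(0,1]$ for which Assumption~\ref{ass:gamma} holds and
$\bx_k\to\bx^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $m=n$ and $E=[\eta_*,1]$ in case (i), and $m=1$ and $E=(0,1]$ in case (ii).
We first choose $c_0\in(0,1)$ and an interval $J=[j_1,j_2]\subset(0,\infty)$,
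with all $1/\lambda_i$ for $i\ne m$ in its interior, such that
\begin{equation}\label{eq:dom}
|1-\eta s\lambda_i|\le(1-c_0\eta)\,|1-\eta s\lambda_m|\quad\text{and}\quad
\eta s\lambda_m\ne1\qquad(i\ne m,\ s\in J,\ \eta\in E).
\end{equation}
In case (i), take $j_2>1/\lambda_1$ and $j_1<1/\lambda_{n-1}$ with
$\vartheta=\eta_*j_1\lambda_n-1>1$. Then $\eta s\lambda_n-1\ge\vartheta$ and
$|1-\eta s\lambda_i|\le\max\{1,(\eta s\lambda_n-1)/2\}$, so we can take
$c_0=1-\max\{1/\vartheta,1/2\}$. In case (ii), take $j_1<1/\lambda_n$ and
$1/\lambda_2<j_2<2/(\lambda_1+\lambda_n)$, and let
$\lambda'=\min\{\lambda_2,\,2/j_2-\lambda_n\}>\lambda_1$. Then
\[
|1-\eta s\lambda_i|\le1-\eta s\lambda'
\le\big(1-\eta s(\lambda'-\lambda_1)\big)(1-\eta s\lambda_1),
\]
so we can take $c_0=j_1(\lambda'-\lambda_1)$.

Let $\bv$ be the $m$th coordinate vector and $b_k=|\bv^\top\bd_k|/\|\bd_k\|$. Let
$T_k$ be the larger of the tangents of the angles that $\bg_k$ and $\bh_k$ make
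with the line $\R\bv$. The two components of the unconstrained minimizer in
\eqref{eq:twin} have the form $(PA\bd_k)^\top\bd_k/\|PA\bd_k\|^2$, where $P$
projects onto $\bh_k^\perp$ for $s$ and onto $\bg_k^\perp$ for $t$. These
expressions depend only on the directions of $\bg_k$, $\bh_k$, and $\bd_k$. For
directions with $b_k=T_k=0$, both equal $\bd_k^\top A\bd_k/\|A\bd_k\|^2$, which
is interior to $J$. By continuity and compactness there is $\delta>0$ such that,
whenever $b_k,T_k<\delta$, both expressions are defined and lie in $J$. They are
then the Twin step, and $\bd_k^+\perp\bg_k$.

In that situation \eqref{eq:dom} gives $T_{k+1}\le(1-c_0\eta_k)T_k$, and the
orthogonality gives $|\bv^\top\bd_k^+|\le T_k\|\bd_k^+\|$. Moreover,
$\bd_{k+1}=(1-\eta_k)\bd_k+\eta_k\bd_k^+$, so Lemma~\ref{lem:basic}(b) yields
\begin{equation}\label{eq:pyth}
\|\bd_{k+1}\|^2=(1-\eta_k)^2\|\bd_k\|^2+\eta_k(2-\eta_k)\|\bd_k^+\|^2 .
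\end{equation}
By the Cauchy--Schwarz inequality,
\[
|\bv^\top\bd_{k+1}|\le b_k(1-\eta_k)\|\bd_k\|+\eta_kT_k\|\bd_k^+\|
\le(b_k^2+\eta_kT_k^2)^{1/2}\,\|\bd_{k+1}\| .
\]
Hence $b_k^2+T_k^2/c_0$ does not increase. The set of pairs with
$\bd_0\ne\zero$ and $b_0^2+T_0^2/c_0<\delta^2$ is open, and it contains
$(\bv+\bw,\bv-\bw)$ for all small nonzero $\bw\perp\bv$. From this set,
$s_k,t_k\in J$ as long as $\bd_k\ne\zero$.

In case (i), each step multiplies the moduli of the last coordinates by at least
$\vartheta$, and the final claim follows from \eqref{eq:pyth}. In case (ii),
Assumption~\ref{ass:gamma} excludes $\bd_k=\zero$. Each step multiplies the
first coordinate of $\bx_k$ by at least $1-\eta_kj_2\lambda_1>0$, so
$\bx_k\to\zero$ requires $\sum_k\eta_k=\infty$. But then $T_k\to0$ and
$|\gamma_k|\to1$.
\end{proof}

Part (i) covers the factors $\eta_k=0.9+0.1\,\frac{k-1}{k+1}$ considered in
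\cite{Twin}, when they are used without the switching mechanism.

\begin{remark}
The eigenvalue $\lambda_m$ above is simple, and this is essential. Suppose that
$A$ has no simple eigenvalue. For almost all starting points, the projections of
$\bg_0$ and $\bh_0$ onto each eigenspace are linearly independent. Gradient
steps only rescale these projections. By the Cauchy--Schwarz inequality,
$|\gamma_k|$ is then bounded by the largest modulus of their cosines, so
Assumption~\ref{ass:gamma} holds. By Lemma~\ref{lem:basic}, the undamped method
has error $\calo(r^k)$ for these starting points.
\end{remark}

\section{Conclusions}
\label{sec:concl}

On smooth strongly convex functions, shortening some of the Twin steps is enough
for linear convergence from all starting points. No restart, no switch to
another method, and no assumption on the angle between the directions is needed.
The best rate that damping can guarantee uniformly in the dimension is exactly
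$1-1/\kappa$. For large $\kappa$ this is only slightly below $\sqrt r$, so the
main gain over \eqref{eq:known} lies in the hypotheses. Keeping the directions
separated is not necessary for convergence and, in general, not compatible with
it.

These are worst-case statements, and we have not compared
Algorithm~\ref{alg:damped} numerically with the hybrid method of \cite{Twin}.
It remains open whether the rate $1-1/\kappa$ can be attained without knowing
$L$, and whether a common factor can give the same guarantee for both processes.

\begin{thebibliography}{9}
\footnotesize

\bibitem{BB}
J.~Barzilai and J.~M. Borwein.
Two-point step size gradient methods.
\emph{IMA J. Numer. Anal.}, 8:141--148, 1988.

\bibitem{Begout}
P.~B\'egout, J.~Bolte, T.~Mariotti, and F.~Silva.
Gradient extremals, talwegs, valleys, and directional alignment for generic
gradient descent.
arXiv:2604.11213, 2026.

\bibitem{DaiLiao}
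Y.-H. Dai and L.-Z. Liao.
R-linear convergence of the Barzilai and Borwein gradient method.
\emph{IMA J. Numer. Anal.}, 22:1--10, 2002.

\bibitem{DaiYuan}
Y.-H. Dai and Y.-X. Yuan.
Alternate minimization gradient method.
\emph{IMA J. Numer. Anal.}, 23:377--393, 2003.

\bibitem{Twin}
A.~De Magistris, M.~E. Hochstenbach, and G.~Toraldo.
A Twin gradient method for unconstrained optimization.
arXiv:2607.11575, 2026.

\bibitem{Maligranda}
L.~Maligranda.
Simple norm inequalities.
\emph{Amer. Math. Monthly}, 113:256--260, 2006.

\bibitem{Nesterov}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, Boston, 2004.

\bibitem{VanLith}
B.~S. van Lith, P.~C. Hansen, and M.~E. Hochstenbach.
A twin error gauge for Kaczmarz's iterations.
\emph{SIAM J. Sci. Comput.}, 43:S173--S199, 2021.

\bibitem{YangYuan}
S.~Yang and Y.-X. Yuan.
The sharp worst-case asymptotic rate of the Barzilai--Borwein method in $\R^d$
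and Hilbert spaces.
arXiv:2608.07839, 2026.

\end{thebibliography}
\end{document}
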